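# Layer-wise Gradient Norm Penalizing Keeps the Stationary Predictors of SAM in Homogeneous Networks and Changes Them in Normalized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) becomes cheaper when it perturbs only the $k$ of its $L$ layers that had the largest gradient norms in the previous iteration. Existing analyses, however, do not say whether this method learns the same function as SAM. In this paper, we derive its limiting dynamics along a manifold of minima and show that the answer depends on the scaling symmetry of the network. In homogeneous networks, the method has exactly the stationary predictors of SAM, for every $k$ and however noisy the ranking of the layers is. The one-iteration delay is essential: ranking on the current mini-batch can change the predictor and cost a factor of $L/k$ in sharpness. In normalized networks, with the ranking averaged over many iterations, $k$ selects the regularizer. The global minimizers then have a scale-invariant squared gradient norm within a factor $k$ of the optimum, so one layer can beat full SAM by a factor approaching $L$. Both factors are sharp. We also prove local convergence up to the ranking noise, and show that this noise can destabilize the solution of SAM.

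## 1 Introduction

Sharpness-aware minimization [1] evaluates each gradient at a perturbed model, which acts as a penalty on the gradient norm. An overparameterized network has many minima, and this penalty decides which of them is learned.

The perturbation requires a second gradient computation. Lee [2] reduces its cost by perturbing only the $k$ layers whose gradients were largest in the previous iteration. In the reported experiments, one to four layers give accuracy comparable to SAM, and sometimes higher. The accompanying theory bounds the gradient of the training loss, so it does not distinguish between minima. This leaves a basic question: *does layer-wise SAM select the same function as SAM?*

There is little reason to expect so. The method weights the layers unequally, and the weights are the probabilities of winning a noisy ranking. They depend on the whole distribution of the gradient norms and move with the parameters.

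In this paper, we answer the question in the limit of small step size and small perturbation. First, we prove that in homogeneous networks the stationary predictors are exactly those of SAM. The network absorbs the unequal weights by rescaling its layers, and exactly one rescaling is consistent with the ranking it induces. Second, we show that this relies on the ranking being out of date, and we find the sharp worst-case cost of using current gradient norms. Third, we show that in normalized networks the regularizer moves from an $\ell_1$ norm to an $\ell_2$ norm across layers as $k$ decreases from $L$ to $1$. Finally, we study when the stationary points attract the dynamics.

## 2 Related Work

Du et al. perturbed a random subset of the parameters [3], and Mi et al. chose the subset with a sparse mask [4]. Mueller et al. found that perturbing only the normalization layers can outperform SAM [5]. Recently, Cheng et al. proved a convergence rate for a sparse-layer variant [6]. Huang et al. distributed the perturbation across blocks using moving averages of squared gradient norms [7]. None of these studies identifies the minimum selected by an adaptive choice of layers.

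Damian et al. [8] and Li et al. [9] analyzed the drift of SGD along a manifold of minima. Wen et al. identified the sharpness that SAM decreases there when all parameters are perturbed [10]. We borrow this viewpoint and combine it with the differential inclusion method of stochastic approximation [11].

Dinh et al. observed that rescaling layers changes sharpness without changing the function [12]. Tsuzuku et al. proposed normalized sharpness measures in response [13]. Ibayashi et al. showed that the smallest Hessian trace over rescalings is $L$ times the geometric mean of the layer-wise traces [14]. Our function $G$ below is the analogue of their measure. Ziyin et al. derived balance identities between layers at minimizers of a gradient-norm-penalized loss [15], and we use their device of differentiating along a symmetry. Li et al. [16] and Cao et al. [17] studied how SAM balances the factors of scale-invariant models. These are the closest results to ours. They do not treat a penalty that is chosen by ranking the layers, whose dynamics need not be a gradient flow.

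## 3 Implicit Bias of Layer-Wise Gradient Norm Penalizing

### 3.1 Problem Setting

We consider a model $w=(w_1,\dots,w_L)$ with mini-batch loss $\ell(w,\xi)$ and training loss $F(w)=\mathbb E\,\ell(w,\xi)$. The squared gradient norm of layer $i$ and its mean are
$$Y_i(w,\xi)=\|\nabla_{w_i}\ell(w,\xi)\|^2,\qquad S_i(w)=\mathbb E\,Y_i(w,\xi).$$

Fix $1\le k\le L$. At iteration $t$, let $\chi^t\in\{0,1\}^L$ indicate the $k$ selected layers, and let $P^t$ project onto them. The update is
$$g^t=\nabla\ell\big(w^t+rP^t\nabla\ell(w^t,\xi^t),\,\xi^t\big),\qquad w^{t+1}=w^t-\eta\,(g^t+r\lambda w^t),\tag{1}$$
where $r\lambda\ge0$ is the weight decay.

A selection rule is *delayed* if $\chi^t$ depends only on earlier mini-batches and on independent internal randomness. The *top-$k$ rule with memory $m$* is the delayed rule that selects the $k$ largest scores $\frac1m\sum_{j=1}^m\|g_i^{t-j}\|^2$. Its ties and its first $m$ selections are resolved arbitrarily. The case $m=1$ is Algorithm 1 of [2], with mixing coefficient one as in the analysis there. The case $k=L$ is SAM, with the unnormalized perturbation used in [2].

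**Assumption 1.** *(Smoothness): The $\xi^t$ are i.i.d. with finite support, and each $\ell(\cdot,\xi)$ is smooth on an open set $U$.*

**Assumption 2.** *(Manifold of minima): On a smooth embedded submanifold $\Gamma\subset U$, we have $\nabla F=0$, $\nabla^2F\succeq0$ and $\ker\nabla^2F(w)=T_w\Gamma$.*

**Assumption 3.** *(Persistent noise): $Y_i(w,\xi)>0$ for all $w\in\Gamma$, $i$ and $\xi$.*

The standard example is regression with fresh label noise, where $\Gamma$ consists of interpolating models with a full-rank Jacobian. There, $S_i$ is proportional to the Hessian trace of layer $i$. For ReLU networks, $U$ is the set where no training pre-activation vanishes.

### 3.2 Limiting Dynamics

Let $\Delta_k=\{p\in[0,1]^L:\sum_ip_i=k\}$. The sum of the $k$ largest entries of a vector $y$ is $\mathrm{Top}_k(y)=\max_{p\in\Delta_k}\langle p,y\rangle$. The maximizers form the subdifferential $\partial\mathrm{Top}_k(y)$, which depends only on the ordering of the entries. Define
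$$R_p(w)=\langle p,S(w)\rangle+\lambda\|w\|^2,\qquad R(w)=\mathrm{Top}_k(S(w))+\lambda\|w\|^2.$$
Writing $\operatorname{grad}$ for the gradient along $\Gamma$, we study the flow
$$\dot x(\tau)=-\operatorname{grad}R_{p(\tau)}(x(\tau)),\qquad p(\tau)\in\mathcal P(x(\tau)).\tag{2}$$
A solution is a locally Lipschitz curve in $\Gamma$ that satisfies (2) almost everywhere, with $p(\cdot)$ measurable. A point $w$ is *stationary* if $\operatorname{grad}R_p(w)=0$ for some $p\in\mathcal P(w)$.

Let $\bar Y(w)$ be the average of $Y(w,\xi)$ over $m$ independent mini-batches, and set
$$\mathcal P_m(w)=\mathbb E\,\partial\mathrm{Top}_k(\bar Y(w)),\qquad\mathcal P_\infty(w)=\partial\mathrm{Top}_k(S(w)).$$
The expectation is a finite weighted Minkowski sum. In the absence of ties, its only element is the vector of selection probabilities.

**Theorem 1.** *Fix $T>0$, a compact $K\subset\Gamma$ and $w^0\in K$. Put $h=\eta r/2$, and stop (1) at the first time $t^*$ when $ht\ge T$ or $w^t$ has no nearest point of $\Gamma$ in $K$. Let $r\to0$ and $\eta/r\to0$. For every $\delta>0$, with probability tending to one, there is a solution of (2) with $x(0)=w^0$ and*
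$$\max_{t\le t^*}\|w^t-x(ht)\|\le\delta.$$
*Here one can take:*

- *$\mathcal P=\Delta_k$ for any delayed rule;*
- *$\mathcal P=\{(k/L)\mathbf 1\}$ for independent uniform selection;*
- *$\mathcal P=\mathcal P_m$ for the top-$k$ rule with fixed memory $m$;*
- *$\mathcal P=\mathcal P_\infty$ for the top-$k$ rule with $m\to\infty$ and $m\eta\to0$.*

We refer to the last case as $m=\infty$. Memory requires no extra gradient computations. All theorems are proved in the Appendix.

### 3.3 Homogeneous Networks

For $c\in\mathbb R^L$, write $e^cw=(e^{c_i}w_i)_i$. Let $d_i>0$ with $\sum_id_i=1$. We call the model *homogeneous* if $U$, $\Gamma$ and every $\ell(\cdot,\xi)$ are invariant under $w\mapsto e^cw$ whenever $\langle d,c\rangle=0$. Bias-free linear and ReLU networks, fully connected or convolutional, have equal degrees $d_i=1/L$. Power activations give unequal degrees. We take $\lambda=0$ for homogeneous models.

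All points of a rescaling orbit compute the same function, so we call an orbit a *predictor*. Since
$$Y_i(e^cw,\xi)=e^{-2c_i}Y_i(w,\xi),\tag{3}$$
the sharpness $G=\prod_iS_i^{d_i}$ depends only on the predictor.

**Theorem 2.** *Suppose that the model is homogeneous.*

*(a) Let $1\le k\le L$ and $1\le m\le\infty$. A predictor contains a stationary point of the top-$k$ flow if and only if it is critical for $G$, and it then contains exactly one. In particular, layer-wise SAM and SAM have the same stationary predictors.*

*(b) Suppose that a solution of (2) with $\mathcal P=\Delta_k$ converges to $w\in\Gamma$. Then $w$ is a rescaling of a stationary point $w^{\rm SAM}$ of SAM, and the time average of $p(\tau)$ converges to*
$$p_i=k\,\frac{d_i/S_i(w)}{\sum_jd_j/S_j(w)}.\tag{4}$$

*(c) For these $w$ and $p$,*
$$\frac{\sum_iS_i(w)}{\sum_iS_i(w^{\rm SAM})}=\Big(\prod_ip_i^{d_i}\Big)\sum_i\frac{d_i}{p_i}\ge1,$$
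*with equality exactly when all layers are selected equally often.*

**Remark 1.** (Arbitrary Selection Rules) Part (b) covers every delayed rule, including rules that prefer output-side layers or small gradient norms. Such a rule can affect whether the flow converges and which stationary predictor it reaches. It cannot create a new limit in $\Gamma$. By (c), it can also end with a larger gradient norm than SAM while computing the same function.

**Remark 2.** (Selection Frequency) At a limit point, every layer is perturbed with positive frequency. With equal degrees, (4) says that the layer selected most often has the *smallest* mean squared gradient, even though the rule selects the largest observed ones.

### 3.4 Normalized Networks

We call the model *normalized* if the invariance holds for every $c\in\mathbb R^L$. This occurs when each trainable layer is followed by a normalization and the output layer is fixed. Predictors are again rescaling orbits, and we take $\lambda>0$. The scale-invariant gradient norm of layer $i$ is $a_i=\|w_i\|\sqrt{S_i}$. Thus, $\|a\|_2^2$ is the mean squared gradient norm of the whole model when each layer is scaled to unit norm. Define
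$$N_k(a)=\max_{p\in\Delta_k}\sum_i\sqrt{p_i}\,a_i.$$
This is the classical $K$-functional between $\ell_1$ and $\ell_2$ in dual form. Its extreme cases are $N_1(a)=\|a\|_2$ and $N_L(a)=\|a\|_1$.

**Theorem 3.** *Suppose that the model is normalized and $m=\infty$.*

*(a) A predictor contains a stationary point of the top-$k$ flow if and only if it is critical for $N_k(a)$, and it then contains exactly one. The minimum of $R$ on each predictor is $2\sqrt\lambda\,N_k(a)$. Under uniform selection, the stationary predictors are the critical predictors of $\|a\|_1$ for every $k$.*

*(b) Every global minimizer $w$ of $R$ on $\Gamma$ satisfies*
$$\|a(w)\|_2^2\le k\,\inf_\Gamma\|a\|_2^2.$$
*For all $1\le k\le L$, the factor $k$ is optimal over normalized models.*

**Remark 3.** (Fewer Layers) The objective for $k=1$ is equivalent to the scale-invariant squared gradient norm of the whole model. Full SAM optimizes $\|a\|_1$ instead, and can miss that optimum by a factor approaching $L$. Hence, selecting large gradient norms and selecting at random can have different stationary predictors here, unlike in Theorem 2.

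**Remark 4.** (Finite Memory) For $k=1$ and finite $m$, every stationary point $w$ is critical for $\sum_i\omega_ia_i^2$ with the constant weights $\omega_i=1/S_i(w)$. If $e^{-\delta}\le\bar Y_i/S_i\le e^\delta$ always holds at $w$, these weights agree up to a factor $e^{2\delta}$. This is also proved in Appendix A.3.

### 3.5 Convergence Analysis

We now turn from the location of the stationary points to their stability. On a compact set $B\subset\Gamma$, we measure the ranking noise by
$$\epsilon=\Big(\frac km\max_{w\in B}\mathbb E\|Y(w,\xi)-S(w)\|^2\Big)^{1/2},$$
with $\epsilon=0$ for $m=\infty$.

**Theorem 4.** *Suppose that the model is homogeneous or normalized.*

*(a) For $m=\infty$, $R$ is nonincreasing along the top-$k$ flow, and every accumulation point in $\Gamma$ as $\tau\to\infty$ is stationary.*

*(b) Suppose that $R(w)\ge R(w^*)+\frac\mu2\|w-w^*\|^2$ on a compact neighborhood $B$ of $w^*$ in $\Gamma$. For each $0<\mu'<\mu$, there are $C,\delta>0$ such that every solution of the top-$k$ flow with $\|x(0)-w^*\|\le\delta$ and $\epsilon\le\delta$ satisfies*
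$$\|x(\tau)-w^*\|\le Ce^{-\mu'\tau}\|x(0)-w^*\|+C\sqrt\epsilon\qquad\text{for all }\tau\ge0.$$
*The constants do not depend on $m$, and depend on the gradient distribution only through $S$.*

*(c) In the homogeneous case, suppose that $\sum_iS_i$ has such quadratic growth at $w^{\rm SAM}$, with constant $\mu_0$. Then the hypothesis of (b) holds at the $m=\infty$ stationary point $w^*$ of the same predictor. With equal degrees, $w^*=w^{\rm SAM}$ and one can take $\mu=k\mu_0/L$.*

**Remark 5.** (Comparison with Random Selection) Uniform selection follows the SAM flow slowed by the factor $k/L$. With equal degrees, the top-$k$ rule with $m=\infty$ therefore has at least the local convergence exponent of uniform selection.

## 4 Ablation Study

We examine two ingredients of the method through examples that can be solved exactly. Both two-layer examples use batch size one, the loss $\frac12(f-y-\zeta)^2$ with uniform label noise $\zeta=\pm1$, and $k=1$.

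**Impact of the Delay** -- Suppose that the layers are ranked by $Y(w^t,\xi^t)$ on the current mini-batch. The selection is then correlated with the gradient it perturbs. As shown in Appendix A.1, the limit for $\lambda=0$ is the subgradient flow of
$$\widetilde R(w)=\mathbb E\,\mathrm{Top}_k(Y(w,\xi)).$$

Consider completing a $2\times3$ matrix by $uv^\top$ from the equally likely entries $M_{11}=1$, $M_{12}=7$ and $M_{23}=1$. On the positive interpolating models, use the coordinates $\alpha=u_1^2$ and $\beta=u_2^2$. The three samples give
$$(Y_u,Y_v)=(1/\alpha,\alpha),\quad(49/\alpha,\alpha),\quad(1/\beta,\beta),$$
and the prediction for $M_{13}$ is $\sqrt{\alpha/\beta}$. SAM minimizes $50/\alpha+2\alpha+1/\beta+\beta$, so it reaches $(5,1)$ and predicts $\sqrt5$.

The rule with $m=1$ also converges to $(5,1)$ from all nearby points. Let $p$ be the probability of selecting $u$. The metric is diagonal, so $\dot\alpha$ and $\dot\beta$ are positive multiples of
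$$50p/\alpha^2-2(1-p)\qquad\text{and}\qquad p/\beta^2-(1-p).$$
Near $(5,1)$, we have $p=2/3$ for $\beta<1$ and $p=1/3$ for $\beta>1$. Hence $\beta$ reaches $1$ in time $O(|\beta(0)-1|)$ and stays there. This forces $p=1/2$, and then $\alpha\to5$.

Without the delay, the objective is
$$3\widetilde R=\max(1/\alpha,\alpha)+\max(49/\alpha,\alpha)+\max(1/\beta,\beta).$$
It is convex with the unique minimizer $(7,1)$, so the prediction becomes $\sqrt7$. In general, removing the delay has the following cost.

**Proposition 5.** *For a homogeneous model with equal degrees, every global minimizer $w$ of $\widetilde R$ on $\Gamma$ satisfies $G(w)\le(L/k)\inf_\Gamma G$. For all $1\le k\le L$, this factor is optimal.*

**Impact of the Ranking Noise** -- Theorem 2 holds at every noise level, but stability does not. Let $u,v\in\mathbb R^2$ and $f_j=\langle u,b_j\rangle v_j$, where $b_1,b_2$ are unit vectors with inner product $-1/2$. The two samples have labels $(y_1,y_2)=(1,100)$ and probabilities $(2/3,1/3)$.

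Use the coordinates $z_j=\langle u,b_j\rangle>0$ on $\Gamma$. Sample $j$ gives $(Y_u,Y_v)=(y_j^2/z_j^2,\,z_j^2)$. The SAM objective is strictly convex and coercive in $z$, so the SAM flow converges from every point to $z^*=(1,10)$. Both samples tie at $z^*$, so it is stationary for $m=1$. By Theorem 2, it is the only stationary point.

At $z^*$, the metric is the inverse Gram matrix of $b_1,b_2$ plus the identity, and $\nabla_zS_v=-\nabla_zS_u=(4/3,20/3)$. The velocity there is
$$\dot z=(p_u-p_v)\,\frac1{15}\begin{pmatrix}7&-2\\-2&7\end{pmatrix}\begin{pmatrix}4/3\\20/3\end{pmatrix}=\frac{p_u-p_v}{15}\begin{pmatrix}-4\\44\end{pmatrix}.$$
The first sample forces $p_u-p_v\ge1/3$ when $z_1<1$, and $p_u-p_v\le-1/3$ when $z_1>1$. By continuity, a nonzero $|z_1-1|$ grows at a rate bounded below near $z^*$. Thus, every nearby solution with $z_1(0)\ne1$ leaves a fixed neighborhood of $z^*$. The frequent sample controls the ranking, while the rare sample controls the drift. By Theorem 4, the same point is exponentially stable for $m=\infty$.

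## 5 Conclusion

In this paper, we determined the stationary predictors of layer-wise SAM for two classes of networks. In homogeneous networks, one layer per iteration gives exactly those of SAM, provided that the layer is chosen before the mini-batch is seen. In normalized networks, the number of perturbed layers changes the regularizer. The results suggest keeping the delay and averaging the scores.

Our analysis concerns plain SGD near a manifold of minima with $\eta\ll r\ll1$, and makes no claim about test error. The two worst-case factors are approached by synthetic losses. Architectures that mix the two symmetries, such as the residual networks in [2], fall under Theorem 1 when its assumptions hold, but we have not classified their stationary predictors.

## A Appendix

We use the following existence theorem [18, Chapter 2]. A differential inclusion has a local solution from every point if its right-hand side is locally bounded, has a closed graph, and has nonempty convex values. In a chart of $\Gamma$, this applies to all of our flows.

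### A.1 Proof of Theorem 1

Choose a compact neighborhood of $K$ in $\Gamma$, and a normal tube of small radius $2\rho$ over it on which the nearest-point projection $\Pi$ is smooth. Put $y^t=\Pi(w^t)$ and $\rho_t=\|w^t-y^t\|$. Let $\sigma$ be the smaller of $t^*$ and the first time that $\rho_t>\rho$.

Each step has size $O(\eta)$, so the iterates stay in the tube through time $\sigma+m$. We freeze them afterwards, taking $m=0$ for rules other than top-$k$. Let $\mathcal F_t$ be generated by the internal randomness and $\xi^0,\dots,\xi^{t-1}$.

**Lemma A.1.** *For any delayed rule, the following quantities tend to zero in probability:*
$$\max_{t\le\sigma}\rho_t,\qquad\max_{t\le\sigma}\Big\|y^t-w^0+h\sum_{s<t}\operatorname{grad}R_{\chi^s}(y^s)\Big\|.$$

*Proof.* We have $\nabla^2\ell\,P^t\nabla\ell=\frac12\sum_i\chi_i^t\nabla Y_i$. Since $\chi^t$ is $\mathcal F_t$-measurable, Taylor expansion gives
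$$\mathbb E[g^t+r\lambda w^t\mid\mathcal F_t]=\nabla F(w^t)+\frac r2\nabla R_{\chi^t}(w^t)+O(r^2).\tag{5}$$
Moreover,
$$\nabla F(w^t)=\nabla^2F(y^t)(w^t-y^t)+O(\rho_t^2).\tag{6}$$
For small $\rho$, Assumption 2 gives $\langle w^t-y^t,\nabla F(w^t)\rangle\ge c\rho_t^2$ with $c>0$. The squared distance to $\Gamma$ has gradient $2(w-\Pi w)$. Expanding it and applying Young's inequality, we obtain on $\{t<\sigma\}$
$$\mathbb E[\rho_{t+1}^2\mid\mathcal F_t]\le(1-c\eta)\rho_t^2+C\eta(\eta+r^2).$$
There are $O(1/h)$ steps. Thus, for every stopping time $\sigma'\le\sigma$,
$$\mathbb E\rho_{\sigma'}^2+c\eta\,\mathbb E\sum_{t<\sigma'}\rho_t^2=O(\eta/r+r).\tag{7}$$
Stopping when $\rho_t$ first exceeds a given level proves the first claim.

The derivative $D\Pi(w^t)$ is within $O(\rho_t)$ of the orthogonal projection onto $T_{y^t}\Gamma$. This projection annihilates the range of $\nabla^2F(y^t)$. By (5) and (6),
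$$y^{t+1}-y^t=-h\operatorname{grad}R_{\chi^t}(y^t)+M^{t+1}+O\big(\eta(\rho_t^2+r^2+\eta)\big),$$
where $M^{t+1}=O(\eta)$ is a martingale difference. By (7), the sum of the remainders has expected size $O(\eta/r+r)$. By Doob's inequality, the maximum of the martingale has second moment $O(\eta^2/h)=O(\eta/r)$. ∎

Next, we describe the constraint $p\in\mathcal P(y)$ as the zero set of a function $\Phi(y,p)\ge0$ on $\Gamma\times\Delta_k$. For an arbitrary rule, take $\Phi=0$. For uniform selection, take $\Phi=\|p-(k/L)\mathbf 1\|$. For $m=\infty$, take $\Phi=\mathrm{Top}_k(S(y))-\langle p,S(y)\rangle$. For finite $m$, take
$$\Phi(y,p)=\min_{\mathbb E\chi=p}\mathbb E\big[\mathrm{Top}_k(\bar Y(y))-\langle\chi,\bar Y(y)\rangle\big],\tag{8}$$
where $\chi$ ranges over $\Delta_k$-valued functions of the $m$ mini-batches. This is a finite linear program. In every case, $\Phi$ is convex and continuous in $p$, and locally Lipschitz in $y$ uniformly in $p$.

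**Lemma A.2.** *There are $p^t\in\Delta_k$ such that the following quantities tend to zero in probability:*
$$\max_{t\le\sigma}\Big\|h\sum_{s<t}(\chi^s-p^s)\Big\|,\qquad h\sum_{t<\sigma}\Phi(y^t,p^t).$$

*Proof.* For an arbitrary rule, take $p^t=\chi^t$. For uniform selection, take $p^t=(k/L)\mathbf 1$ and apply Kolmogorov's inequality.

For the top-$k$ rule, the first $m$ steps contribute $O(mh)\to0$. For $t\ge m$, on the event $\{t-m<\sigma\}$, the scores are within $O(r+m\eta+\rho_{t-m})$ of $\bar Y(y^{t-m})$ evaluated on $\xi^{t-m},\dots,\xi^{t-1}$. These mini-batches are independent of $\mathcal F_{t-m}$. Also, $\|y^t-y^{t-m}\|=O(m\eta)$.

For fixed $m$, take $p^t=\mathbb E[\chi^t\mid\mathcal F_{t-m}]$. Conditionally on $\mathcal F_{t-m}$, the selection $\chi^t$ is feasible in (8), so
$$\Phi(y^t,p^t)=O(r+m\eta+\rho_{t-m}).$$
Lemma A.1 gives the second claim. The terms $\chi^t-p^t$ are bounded martingale differences along each residue class modulo $m$, so Doob's inequality gives the first.

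For $m\to\infty$, take $p^t=\chi^t$. Since $\mathbb E\|\bar Y-S\|=O(m^{-1/2})$, the conditional mean of $\Phi(y^t,p^t)$ given $\mathcal F_{t-m}$ is $O(r+m\eta+\rho_{t-m}+m^{-1/2})$ on the same event. Summing over $t$ finishes the proof. ∎

*Proof of Theorem 1.* Consider any sequence of realizations along which the four quantities in the lemmas tend to zero. Eventually $\sigma=t^*$. View $y^t$, $\chi^t$ and $p^t$ as step functions of $\tau=ht$, held constant after $h\sigma$.

By Lemma A.1, the paths $y$ are uniformly close to curves with a common Lipschitz constant. Along a subsequence, $h\sigma\to T'$, the paths converge uniformly to a Lipschitz curve $x$, and $\chi$ and $p$ converge weakly in $L^2[0,T']$. By Lemma A.2, the two weak limits are the same function $p(\cdot)$.

The drift is affine in $\chi$, so $\dot x=-\operatorname{grad}R_{p(\tau)}(x)$. Weak lower semicontinuity of convex integrals gives $\int_0^{T'}\Phi(x,p)\,d\tau=0$. Hence $x$ solves (2), and local existence extends it slightly past $T'$.

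Consequently, no such sequence can stay at distance $\delta$ from all solutions. The conclusion therefore holds whenever $h$ and the four quantities are small enough, which has probability tending to one. ∎

For ranking on the current mini-batch with $\lambda=0$, let $\chi^t(\xi)\in\partial\mathrm{Top}_k(Y(w^t,\xi))$ be the selection that would be made on $\xi$. In (5), $\nabla R_{\chi^t}$ is replaced by $\mathbb E_\xi\sum_i\chi_i^t(\xi)\nabla Y_i(w^t,\xi)$, which is affine in the array $(\chi^t(\xi))_\xi$. The same proof applies to this array, with
$$\Phi(y,\chi)=\mathbb E\big[\mathrm{Top}_k(Y(y,\xi))-\langle\chi(\xi),Y(y,\xi)\rangle\big],$$
because $\Phi(y^t,\chi^t)=O(\rho_t)$. The limit is the subgradient flow of $\widetilde R$.

### A.2 Proof of Theorem 2

**Lemma A.3.** *For $p\in\Delta_k$, we have $\operatorname{grad}R_p(w)=0$ if and only if (4) holds and $\operatorname{grad}G(w)=0$.*

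*Proof.* By (3), the derivative of $R_p$ along the rescaling $c$ is $-2\sum_ic_ip_iS_i$. It vanishes for all $c\perp d$ exactly when $p_iS_i=qd_i$ for some $q$. Since $\sum_ip_i=k$, this is (4), and $q>0$. Under this condition,
$$\operatorname{grad}R_p=\sum_ip_iS_i\operatorname{grad}\log S_i=q\operatorname{grad}\log G.\qquad∎$$

**Lemma A.4.** *For every $k$ and $m$, each predictor contains exactly one point $w$ at which the vector (4) belongs to $\mathcal P_m(w)$.*

*Proof.* By (3), the coordinates $u_i=\log S_i$ identify the predictor with the hyperplane $\langle d,u\rangle=\log G$. The random vector $Z_i=\log(\bar Y_i/S_i)$ is finite by Assumption 3, and does not change along the predictor. For $m=\infty$, put $Z=0$. Define the convex function
$$J(u)=\mathbb E\,\mathrm{Top}_k(u+Z)+k\log\sum_id_ie^{-u_i},\qquad u\in\mathbb R^L.$$

Taking logarithms preserves the ranking, so the subdifferential of the first term is $\mathcal P_m(w)$. The gradient of the second term is minus the vector (4). The required condition is therefore $0\in\partial J(u)$.

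The function $J$ is invariant under adding multiples of $\mathbf 1$, and each line parallel to $\mathbf 1$ meets the hyperplane once. So the condition says that $u$ minimizes $J$ on the hyperplane. There, the second term is strictly convex. Moreover, for a constant $C$,
$$J(u)\ge k\Big(\frac1L\sum_iu_i-\min_iu_i\Big)-C,$$
so $J$ is coercive on the hyperplane. It has exactly one minimizer. ∎

*Proof of Theorem 2.* Rescalings are diffeomorphisms of $\Gamma$ that preserve $G$, so criticality for $G$ is a property of the predictor. The two lemmas give (a).

For (b), let $\bar p(\tau)=\tau^{-1}\int_0^\tau p$. Integrating (2) gives
$$\frac{x(0)-x(\tau)}\tau=\operatorname{grad}R_{\bar p(\tau)}(w)+o(1).$$
Every accumulation point $p$ of $\bar p$ thus satisfies $\operatorname{grad}R_p(w)=0$. Lemma A.3 identifies it as (4) and shows that $w$ is critical for $G$. Part (a) with $k=L$ supplies $w^{\rm SAM}$.

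For (c), write $S_i(w)=qd_i/p_i$ and $S_i(w^{\rm SAM})=q_0d_i$. The two points have the same $G$, so $q/q_0=\prod_ip_i^{d_i}$. Summing over $i$ gives the identity. The weighted arithmetic–geometric mean inequality gives the bound and its equality case. ∎

### A.3 Proofs of Theorem 3 and Proposition 5

Both lower bounds use one construction.

**Lemma A.5.** *Let $\psi_{ij}:(0,1)\to(0,\infty)$ be smooth, for $i,j\le L$. There is a normalized model, and also a homogeneous model with equal degrees, whose predictors are indexed by $\theta\in(0,1)$ and which satisfies $Y_i=\psi_{ij}(\theta)/\|w_i\|^2$ on $\Gamma$, with $j$ uniform. In the homogeneous model, $\prod_i\|w_i\|=1$ on $\Gamma$.*

*Proof.* Let $w_1=(s_1,z_1,s_1\theta)$ and $w_i=(s_i,z_i)$ for $i\ge2$, where $s_i>0$. Let $\xi=(j,\zeta)$ with an independent uniform sign $\zeta$, and set
$$\ell(w,\xi)=\frac12\sum_i\frac{z_i^2}{\|w_i\|^2}+\zeta\sum_i\sqrt{\psi_{ij}(\theta)}\,\frac{z_i}{\|w_i\|}.$$
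This model is normalized and satisfies Assumption 2 with $\Gamma=\{z=0\}$. On $\Gamma$, only the derivatives in the $z_i$ are nonzero, and they give the stated $Y_i$. Adding $\frac12(\prod_i\|w_i\|-1)^2$ gives the homogeneous model. ∎

For $\gamma>0$ and $\theta_0\in(0,1)$, we will use
$$H(\theta)=\frac1{1+(k-1)\theta}\Big(1+\gamma\frac{(\theta-\theta_0)^2}{\theta(1-\theta)}\Big).$$
The product $(1+(k-1)\theta)H(\theta)$ has its unique minimum at $\theta_0$.

*Proof of Theorem 3.* The function $\sum_i\sqrt{p_i}a_i$ is strictly concave in $p$, so it has a unique maximizer $p(a)$ on $\Delta_k$. All entries of $p(a)$ are positive, because the square root has infinite slope at zero. The maximizer is characterized by the first-order condition
$$p\in\partial\mathrm{Top}_k\big((a_i/\sqrt{p_i})_i\big).\tag{9}$$
By uniqueness, the convex function $N_k$ is differentiable at positive $a$, with gradient $(\sqrt{p_i(a)})_i$.

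Put $n_i=\|w_i\|^2$, so that $R_p=\sum_i(p_ia_i^2/n_i+\lambda n_i)$. Its derivatives along the rescalings vanish exactly when $n_i=a_i\sqrt{p_i/\lambda}$. In that case, all $p_i$ are positive, $S_i=\sqrt\lambda\,a_i/\sqrt{p_i}$, and
$$\operatorname{grad}R_p=2\sqrt\lambda\sum_i\sqrt{p_i}\operatorname{grad}a_i=\lambda\sum_i\frac{\operatorname{grad}a_i^2}{S_i}.\tag{10}$$

The condition $p\in\mathcal P_\infty(w)$ now becomes (9). It determines $p=p(a)$, and hence one point on each predictor. By (10), that point is stationary exactly when $\operatorname{grad}N_k(a)=0$. On the whole predictor, $R\ge R_{p(a)}\ge2\sqrt\lambda N_k(a)$, with equality at that point. Taking $p=(k/L)\mathbf 1$ in (10) gives the claim for uniform selection. This proves (a).

Equation (10) also gives the first statement of Remark 4. For the second, $p_i>0$ means that layer $i$ has a largest score for some mini-batches. Hence $e^\delta S_i\ge e^{-\delta}S_j$ for all $i,j$.

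For (b), every point of $\Delta_1$ is dominated entrywise by a point of $\Delta_k$. Together with the Cauchy–Schwarz inequality, this gives
$$\|a\|_2\le N_k(a)\le\sqrt k\,\|a\|_2.$$
The upper bound follows from (a).

To prove optimality, let $k\ge2$, $\kappa^2=(k-1)/(L-1)$ and $b(\theta)=(1,\theta\kappa,\dots,\theta\kappa)$. The vector $p=(1,\kappa^2,\dots,\kappa^2)$ satisfies (9) for $b$, so
$$N_k(b)=1+(k-1)\theta,\qquad\|b\|_2^2=1+(k-1)\theta^2.$$
Apply Lemma A.5 with $\psi_{ij}=H^2b_i^2$, so that $a=Hb$. The minimizer of $R$ lies on the predictor $\theta_0$, where
$$\|a\|_2^2=\frac{1+(k-1)\theta_0^2}{(1+(k-1)\theta_0)^2}.$$
This tends to $1$ as $\theta_0\to0$. For fixed $\theta_0$, taking $\theta$ near $1$ shows that $\limsup_{\gamma\to0}\inf\|a\|_2^2\le1/k$. ∎

*Proof of Proposition 5.* We have $\frac kL\sum_iS_i\le\widetilde R\le\sum_iS_i$. By (3) and the arithmetic–geometric mean inequality, the minimum of $\sum_iS_i$ on a predictor is $LG$. Thus, a global minimizer $w$ satisfies $kG(w)\le\widetilde R(w)\le L\inf G$.

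For optimality, apply Lemma A.5 with $\psi_{ii}=H(\theta)$ and $\psi_{ij}=\theta H(\theta)$ for $i\ne j$. On each predictor, $\widetilde R$ is a convex symmetric function of the numbers $\log\|w_i\|$, which sum to zero. It is minimized when they all vanish, with value $(1+(k-1)\theta)H(\theta)$. The global minimizers therefore lie on the predictor $\theta_0$. On the other hand,
$$G(\theta)=\frac{1+(L-1)\theta}{L}\,H(\theta).$$
Hence $G(\theta_0)\to1/k$ as $\theta_0\to1$. For fixed $\theta_0$, taking $\theta$ near $0$ gives $\limsup_{\gamma\to0}\inf G\le1/L$. ∎

### A.4 Proof of Theorem 4

**Lemma A.6.** *Let $x$ solve the top-$k$ flow. For almost every time with $x\in B$, and for all $z\in B$,*
$$\langle\dot x,x-z\rangle\le R(z)-R(x)+\epsilon+C\|x-z\|^2.\tag{11}$$
*If $m=\infty$, then also $\frac d{d\tau}R(x)=-\|\dot x\|^2$ almost everywhere.*

*Proof.* For finite $m$, write $p=\mathbb E\chi$ with $\chi\in\partial\mathrm{Top}_k(\bar Y)$. By Jensen's inequality and $\|\chi\|\le\sqrt k$,
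$$\langle p,S\rangle=\mathbb E\,\mathrm{Top}_k(\bar Y)-\mathbb E\langle\chi,\bar Y-S\rangle\ge\mathrm{Top}_k(S)-\epsilon.$$
Thus $R_p(x)\ge R(x)-\epsilon$, which also holds for $m=\infty$. The component of $z-x$ normal to $\Gamma$ at $x$ is $O(\|z-x\|^2)$, so
$$\langle\operatorname{grad}R_p(x),z-x\rangle\le R_p(z)-R_p(x)+C\|z-x\|^2.$$
Since $R_p(z)\le R(z)$, this gives (11).

For $m=\infty$, the nonnegative function $s\mapsto R(x(s))-R_{p(\tau)}(x(s))$ vanishes at $s=\tau$. Its derivative there is zero for almost every $\tau$, which is the second claim. ∎

The next lemma is a version of the familiar passage from quadratic growth to an error bound [19]. The symmetry gives a direct proof with the constant we need. Put $V=R-R(w^*)$.

**Lemma A.7.** *Under the hypothesis of Theorem 4(b), let $0<\mu''<\mu$. For all $w$ near $w^*$ and all $p\in\mathcal P_\infty(w)$,*
$$\|\operatorname{grad}R_p(w)\|^2\ge2\mu''V(w).$$

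*Proof.* By Lemma A.6, an $m=\infty$ solution started at the strict local minimizer $w^*$ is constant. Hence $\operatorname{grad}R_{p^*}(w^*)=0$ for some $p^*\in\mathcal P_\infty(w^*)$.

The map $b\mapsto\sum_ib_i\operatorname{grad}S_i(w^*)$ is injective on $\{\sum_ib_i=0\}$. Indeed, testing a kernel element along the rescalings gives $b_iS_i=0$ in the normalized case and $b_iS_i=qd_i$ in the homogeneous case. Both force $b=0$. Writing $v=\operatorname{grad}R_p(w)$, we obtain
$$\|p-p^*\|\le C(\|v\|+\|w-w^*\|).\tag{12}$$

The set $\mathcal P_\infty(w)$ is a face of $\Delta_k$, and lies in $\mathcal P_\infty(w^*)$ for $w$ near $w^*$. There are finitely many faces. If this face does not contain $p^*$, then $\|p-p^*\|$ is bounded below. By (12), so is $\|v\|$ near $w^*$, and the claim follows because $V(w)\to0$.

Otherwise, both $R_p$ and $R_{p^*}$ agree with $R$ at $w$ and at $w^*$. Take a chart $\varphi$ with $\varphi(0)=w^*$ and $D\varphi(0)$ an isometry, and write $w=\varphi(y)$. The function $(R_p-R_{p^*})\circ\varphi$ vanishes at $0$ and $y$, and its second derivatives are $O(\|p-p^*\|)$. Hence $f=R_p\circ\varphi$ satisfies $Df(0)y=O(\|p-p^*\|\|y\|^2)$. The trapezoid rule and (12) give
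$$V(w)=\tfrac12\big(Df(0)+Df(y)\big)y+O(\|y\|^3)\le\big(\tfrac12+o(1)\big)\|v\|\|y\|+O(\|y\|^3).$$
Quadratic growth gives $\|y\|^2\le(2/\mu+o(1))V(w)$. Substituting, we find $\|v\|^2\ge(2\mu-o(1))V(w)$ as $w\to w^*$. ∎

*Proof of Theorem 4.* For (a), Lemma A.6 gives monotonicity and $\int\|\dot x\|^2\le R(x(0))$. Near a nonstationary point, the speed lies between two positive constants, because $\mathcal P_\infty$ has a closed graph. Accumulating at such a point would make this integral infinite.

For (b), fix $\mu'<\mu''<\mu$. First, let $z$ be an $m=\infty$ solution started near $w^*$. It stays near $w^*$, by monotonicity and quadratic growth. Inequality (11) gives
$$\frac d{d\tau}\tfrac12\|z-w^*\|^2\le-V(z)+C\|z-w^*\|^2.$$
By Grönwall's inequality, $\|z(\tau)-w^*\|\le C\|z(0)-w^*\|$ on $[0,1]$. Integrating then gives
$$V(z(1))\le\int_0^1V(z)\,d\tau\le C\|z(0)-w^*\|^2.$$
By Lemmas A.6 and A.7, $V(z)$ decays at rate $2\mu''$. Quadratic growth yields
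$$\|z(\tau)-w^*\|\le C_0e^{-\mu''\tau}\|z(0)-w^*\|.\tag{13}$$

Now let $x$ have memory $m$. Choose $T_0>0$ with $C_0e^{-\mu''T_0}\le e^{-\mu'T_0}$. On $[jT_0,(j+1)T_0]$, compare $x$ with an $m=\infty$ solution $z$ started at $x(jT_0)$. Adding (11) for the two solutions gives
$$\frac d{d\tau}\tfrac12\|x-z\|^2\le\epsilon+2C\|x-z\|^2.$$
Thus $\|x-z\|\le C_1\sqrt\epsilon$ on this interval, as long as $x$ stays in $B$. With (13), the distances $D_j=\|x(jT_0)-w^*\|$ satisfy
$$D_{j+1}\le e^{-\mu'T_0}D_j+C_1\sqrt\epsilon.$$
Within the interval, the distance is at most $C_0D_j+C_1\sqrt\epsilon$. For small $\delta$, induction keeps $x$ in the neighborhood where these estimates hold. Solving the recursion proves (b).

For (c), write $w^*=e^cw^{\rm SAM}$, and let $p^*$ be the vector (4) at $w^*$. As in Appendix A.2, $p_i^*S_i(w^*)=qd_i$ and $S_i(w^{\rm SAM})=q_0d_i$. By (3), $p_i^*e^{-2c_i}=q/q_0$ for all $i$. Therefore, for every $w\in\Gamma$,
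$$R(e^cw)\ge R_{p^*}(e^cw)=\frac q{q_0}\sum_iS_i(w),$$
with equality at $w=w^{\rm SAM}$. This transfers quadratic growth to $w^*$. With equal degrees, all $S_i(w^{\rm SAM})$ coincide, so $w^{\rm SAM}$ is itself stationary with $p^*=(k/L)\mathbf 1$. By uniqueness, $c=0$ and $q/q_0=k/L$. ∎
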